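# A short proof of multiplier boundedness in the specialized augmented Lagrangian method for MPCCs under relaxed quasi-normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the safeguarded augmented Lagrangian method of Guo and Deng for mathematical programs with complementarity constraints (MPCCs), which keeps these constraints in its subproblems. For continuously differentiable data, Andreani, da Rosa and Secchin proved that the multipliers are bounded along any subsequence converging to a feasible point that satisfies specialized MPCC relaxed quasi-normality, and that this point is M-stationary. We give a short, self-contained proof of their theorem under the same hypotheses. If the multipliers diverge, a positive rescaling of the constraint violations has the same limit as the normalized multipliers. This one limit supplies all the sign and growth conditions needed for a contradiction. A small translation of the iterates then yields the companion theorem, in which MPCC-quasi-normality is assumed instead.

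## 1 Introduction

This note concerns mathematical programs with complementarity constraints written with slack variables,

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\quad x\in X, \tag{MPCC}$$

where

$$X=\{(w,y,z)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m \mid y_i\ge0,\ z_i\ge0,\ y_iz_i=0,\ i=1,\dots,m\}.$$

The functions $f$, $h$ and $g$ are continuously differentiable on $\mathbb R^{n+2m}$, with values in $\mathbb R$, $\mathbb R^q$ and $\mathbb R^p$, respectively.

Guo and Deng [9] adapted the safeguarded augmented Lagrangian (AL) method of [1] to this problem by penalizing only $h$ and $g$. In standard nonlinear programming, AL multipliers are bounded along subsequences converging to a feasible point that satisfies quasi-normality (QN) [3], or merely relaxed quasi-normality (RQN) [6]; see [4] for versions with lower-level constraints. Andreani, da Rosa and Secchin [2] introduced a corresponding constraint qualification (CQ) for (MPCC), called sMPCC-RQN. Their main result [2, Theorem 4] is that it gives the same guarantee for the method of Guo and Deng.

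We know of two approaches to such results under RQN. The first is that of [2], which follows [6, Theorem 3]. It normalizes a divergent sequence of multipliers and verifies the conditions in the CQ coordinate by coordinate. Signs are obtained one index at a time. Growth conditions are obtained one pair of indices at a time, through an auxiliary quotient and a second argument by contradiction. There are four kinds of pairs, and subsequences are extracted repeatedly.

The second approach is due to Andreani, Haeser, Prado and Secchin [5], and we refer to its presentation and extension by Kanzow and Krüger [10]. One theorem converts RQN into a Polyak–Łojasiewicz inequality for the infeasibility measure, and another bounds the multipliers by estimating the gradient of that measure. This does not directly cover (MPCC): the nonsmooth term allowed in [10] must be locally Lipschitz, which excludes the indicator function of $X$.

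The proof given here needs neither the coordinatewise analysis nor an intermediate CQ. It combines two known ingredients. The first is that safeguarded multipliers lie within a fixed distance of the multipliers of the pure quadratic penalty; this estimate appears, for example, in the proof of [10, Theorem 3.7]. The second comes from the proof of the enhanced Fritz John conditions by Bertsekas and Ozdaglar [7, Proposition 2.1]. There the penalty multipliers are exactly proportional to the constraint violations, so signs and relative growth can be read from their normalized limit. We observe that the fixed distance disappears under normalization, so the same reading applies directly to the AL iterates.

The theorems below belong to [2]. Our contribution lies in their proofs:

- *Boundedness under sMPCC-RQN.* We prove [2, Theorem 4] in full. The boundedness argument extracts one subsequence, divides two relations by the norm of the multiplier, and treats equalities and inequalities together.

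- *Boundedness under MPCC-QN.* We obtain [2, Theorem 5] from the same limit by translating the iterates along a fixed vector. This replaces the approximation lemma for normal vectors and the triply indexed sequences used in [2].

Section 2 recalls M-stationarity and the method, and section 3 recalls the CQs. Section 4 contains the proofs, which use only these definitions and elementary analysis. Section 5 comments on their scope.

**Notation** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $a_+$ for the componentwise positive part of $a$, and $\nabla h$ for the transposed Jacobian of $h$. For $b_k>0$, the relation $a_k=o(b_k)$ means $a_k/b_k\to0$.

## 2 Preliminaries

We stack the multipliers, the constraint violations and the constraint gradients as

$$\eta=(\lambda,\mu),\qquad r(x)=\big(h(x),\,g(x)_+\big),\qquad A(x)=\big[\,\nabla h(x)\ \ \nabla g(x)\,\big].$$

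For $x=(w,y,z)\in X$, the *limiting normal cone* $N_{\lim}(x)$ consists of the vectors $(0,-u,-v)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ such that, for every $i$,

$$u_iy_i=0,\qquad v_iz_i=0,\qquad\text{and}\qquad \big(u_iv_i=0\ \text{ or }\ u_i,v_i\ge0\big). \tag{1}$$

This is formula (4) of [2] written without index sets, and it may be taken as the definition. The conditions (1) are preserved by positive scaling of $(u,v)$ and by limits in $(x,u,v)$, and $X$ is closed. Hence *$N_{\lim}$ is cone-valued and has closed graph*.

**Definition 1.** *A feasible point $x^*$ is* M-stationary *if some $\eta=(\lambda,\mu)\in\mathbb R^q\times\mathbb R^p_+$ satisfies*

$$-\nabla f(x^*)-A(x^*)\eta\in N_{\lim}(x^*)\qquad\text{and}\qquad \mu^tg(x^*)=0.$$

### 2.1 The specialized augmented Lagrangian method

The method of [9], in the form analyzed in [2], works over $X$ with the function

$$L_\rho(x,\bar\lambda,\bar\mu)=f(x)+\frac1{2\rho}\Big(\|\bar\lambda+\rho h(x)\|^2+\|(\bar\mu+\rho g(x))_+\|^2\Big).$$

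---

**Algorithm 1.** Fix $\tau\in[0,1)$, $\theta>1$, $\rho_1>0$, tolerances $\varepsilon_k\downarrow0$, and a box $\mathcal B=[\lambda_{\min},\lambda_{\max}]^q\times[0,\mu_{\max}]^p$. Choose $(\bar\lambda^1,\bar\mu^1)\in\mathcal B$. For $k=1,2,\dots$:

**Step 1.** Find $x^k\in X$ and $\pi_k\in\nabla_xL_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)+N_{\lim}(x^k)$ with $\|\pi_k\|\le\varepsilon_k$.

**Step 2.** Put $\lambda^k=\bar\lambda^k+\rho_kh(x^k)$, $\mu^k=(\bar\mu^k+\rho_kg(x^k))_+$ and $\eta^k=(\lambda^k,\mu^k)$.

**Step 3.** Put $V^k=\min\{-g(x^k),\bar\mu^k/\rho_k\}$ and $R_k=\max\{\|h(x^k)\|_\infty,\|V^k\|_\infty\}$. Take $\rho_{k+1}=\rho_k$ if $k=1$ or $R_k\le\tau R_{k-1}$, and $\rho_{k+1}=\theta\rho_k$ otherwise.

**Step 4.** Choose $(\bar\lambda^{k+1},\bar\mu^{k+1})\in\mathcal B$.

---

## 3 Quasi-normality CQs for MPCCs

**Definition 2** ([2, Definitions 6 and 7]). *A feasible point $x^*$ satisfies* specialized MPCC relaxed quasi-normality *(sMPCC-RQN) if no $\eta\in\mathbb R^q\times\mathbb R^p_+$ has all of the following properties, where $S=\{i\mid\eta_i\ne0\}$:*

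1. $-A(x^*)\eta\in N_{\lim}(x^*)$;
2. $\eta\ne0$;
3. *some sequence $\{x^k\}\subset X$ with limit $x^*$ satisfies*

   (a) *$\eta_i\,r_i(x^k)>0$ for all $i\in S$ and all $k$;*

   (b) *$|r_l(x^k)|=o\big(\min_{i\in S}|r_i(x^k)|\big)$ for all $l\notin S$.*

*Deleting 3(b) gives the stronger condition* sMPCC-QN.

Only the notation differs from [2]. The set $S$ combines the sets called $I_{\ne}$ and $J_+$ there. Item 3(a) reads $\lambda_ih_i(x^k)>0$ when $\lambda_i\neq0$, and $g_j(x^k)>0$ when $\mu_j>0$.

The next CQ, due to Kanzow and Schwartz [11], allows sequences outside $X$ but also prescribes the signs of the slack variables. We state it for (MPCC), as in [2, Definition 3].

**Definition 3.** *A feasible point $x^*$ satisfies* MPCC-quasi-normality *(MPCC-QN) if no $\eta=(\lambda,\mu)\in\mathbb R^q\times\mathbb R^p_+$ and $u,v\in\mathbb R^m$ have all of the following properties:*

1. $A(x^*)\eta=(0,u,v)$;
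2. $(\eta,u,v)\ne0$;
3. *$\mu^tg(x^*)=0$ and $(0,-u,-v)\in N_{\lim}(x^*)$;*
4. *some sequence $x^k=(w^k,y^k,z^k)\in\mathbb R^{n+2m}$ with limit $x^*$ satisfies, for all $k$,*

$$\eta_i\,r_i(x^k)>0\ \text{ if }\eta_i\ne0,\qquad u_iy_i^k<0\ \text{ if }u_i\ne0,\qquad v_iz_i^k<0\ \text{ if }v_i\ne0.$$

## 4 Boundedness of the multipliers

We begin with the main theorem.

**Theorem 1** ([2, Theorem 4]). *Suppose that a subsequence $\{x^k\}_{k\in K}$ of the iterates of Algorithm 1 converges to a feasible point $x^*$ satisfying sMPCC-RQN (or sMPCC-QN). Then $\{(\lambda^k,\mu^k)\}_{k\in K}$ is bounded and $x^*$ is M-stationary.*

*Proof.* **Boundedness.** Since $\nabla_xL_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)=\nabla f(x^k)+A(x^k)\eta^k$, Step 1 says that

$$\pi_k-\nabla f(x^k)-A(x^k)\eta^k\in N_{\lim}(x^k). \tag{2}$$

Since $|(a+b)_+-b_+|\le|a|$, Step 2 gives

$$\|\eta^k-\rho_k\,r(x^k)\|\le\|(\bar\lambda^k,\bar\mu^k)\|, \tag{3}$$

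and the right-hand side is bounded by Step 4.

Suppose that $\{\eta^k\}_{k\in K}$ is unbounded. Pass to a subsequence along which $\|\eta^k\|\to\infty$ and $\eta^k/\|\eta^k\|$ converges to a unit vector $\eta\in\mathbb R^q\times\mathbb R^p_+$. Divide (2) and (3) by $\|\eta^k\|$ and put $t_k=\rho_k/\|\eta^k\|>0$. As $N_{\lim}$ is cone-valued with closed graph, we obtain

$$-A(x^*)\eta\in N_{\lim}(x^*)\qquad\text{and}\qquad t_k\,r(x^k)\to\eta. \tag{4}$$

Let $S=\{i\mid\eta_i\ne0\}$. The limit in (4) shows that, after finitely many terms are discarded,

$$\eta_i\,r_i(x^k)>0\qquad\text{for all } i\in S. \tag{5}$$

The same limit shows that, for $l\notin S$,

$$\frac{|r_l(x^k)|}{\min_{i\in S}|r_i(x^k)|}=\frac{|t_kr_l(x^k)|}{\min_{i\in S}|t_kr_i(x^k)|}\longrightarrow\frac{|\eta_l|}{\min_{i\in S}|\eta_i|}=0.$$

Thus $\eta$ has every property listed in Definition 2, contrary to sMPCC-RQN.

**M-stationarity.** By boundedness, we may now assume that $\eta^k\to\eta^*=(\lambda^*,\mu^*)$ along $K$, where $\mu^*\ge0$. Taking limits in (2) gives $-\nabla f(x^*)-A(x^*)\eta^*\in N_{\lim}(x^*)$.

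If $(\mu^*)^tg(x^*)\neq0$, then $g_j(x^*)<0<\mu_j^*$ for some $j$. Put $\gamma=-g_j(x^*)/2>0$. For large $k\in K$ we have $\mu_j^k>0$, and so

$$\bar\mu_j^k/\rho_k>-g_j(x^k)\ge\gamma.$$

Hence $\rho_k\le\mu_{\max}/\gamma$ and $R_k\ge V_j^k\ge\gamma$ for infinitely many $k$. By the first bound, Step 3 increases the penalty parameter only finitely often. Then $R_k\le\tau R_{k-1}$ for all large $k$, so $R_k\to0$, which contradicts the second bound. □

The deduction of M-stationarity is left implicit in [2]. It is standard (compare [8, Lemma 3.2] and [10, Theorem 3.4]) and is included for completeness.

Relations (4) and (5) were derived from unboundedness alone, before any CQ was invoked. They therefore also serve for the companion result.

**Theorem 2** ([2, Theorem 5]). *Suppose that a subsequence $\{x^k\}_{k\in K}$ of the iterates of Algorithm 1 converges to a feasible point $x^*$ satisfying MPCC-QN. Then $\{(\lambda^k,\mu^k)\}_{k\in K}$ is bounded and $x^*$ is M-stationary.*

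*Proof.* Suppose that $\{\eta^k\}_{k\in K}$ is unbounded, and take the subsequence and the unit vector $\eta=(\lambda,\mu)$ of (4) and (5). Write $x^k=(w^k,y^k,z^k)$, and let $(0,-u^k,-v^k)\in N_{\lim}(x^k)$ be the vector in (2) divided by $\|\eta^k\|$. These vectors converge to

$$(0,-u,-v):=-A(x^*)\eta\in N_{\lim}(x^*).$$

If $\mu_j>0$, then $g_j(x^k)>0$ by (5), so $g_j(x^*)=0$ by feasibility. Thus $(\eta,u,v)$ satisfies items 1–3 of Definition 3.

For item 4, put

$$\tilde x^k=(w^k,\tilde y^k,\tilde z^k):=x^k-s_k\,(0,u,v),$$

where $s_k\in(0,1/k)$ is so small that the strict inequalities (5) still hold at $\tilde x^k$. This is possible because $r$ is continuous, and we have $\tilde x^k\to x^*$. If $u_i\ne0$, then $u_i^k\ne0$ for large $k$, so $y_i^k=0$ by (1), and

$$u_i\tilde y_i^k=-s_ku_i^2<0.$$

Likewise, $v_i\tilde z_i^k=-s_kv_i^2<0$ for large $k$ if $v_i\ne0$. A tail of $\{\tilde x^k\}$ therefore satisfies item 4, contrary to MPCC-QN.

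This proves boundedness. M-stationarity follows from the second part of the proof of Theorem 1, which uses no CQ. □

## 5 Final remarks

The limit $t_kr(x^k)\to\eta$ explains why relaxing sMPCC-QN to sMPCC-RQN requires no further argument. The nonzero coordinates of this limit give the sign conditions, and its zero coordinates give the growth conditions.

The complementarity structure enters the proof of Theorem 1 only through the fact that $N_{\lim}$ is cone-valued with closed graph. The limiting normal cone of every closed subset of a Euclidean space has these two properties [12, Definition 6.3 and Proposition 6.6]. Theorem 1 and its proof thus hold for any closed set $X$, provided that Definitions 1 and 2 and Algorithm 1 are read with the limiting normal cone of that set. The proof of Theorem 2 does use the particular form (1).
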